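# Constant-Factor Optimal Beam Scheduling for Doubling Convex Costs and a Fixed Per-User Service Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study downlink beam scheduling in a single millimeter wave (mmWave) cell, in the model of Nalavade, Tomar and Kasbekar. A base station keeps an unbounded queue for each of $K$ users and can serve $B<K$ of them per slot. A packet for user $i$ arrives with probability $a_i$, a transmission succeeds with probability $d_i$, and waiting packets incur a convex cost $H_i$. We assume a per-user margin $d_i-a_i\ge\kappa>0$ and the doubling condition $H_i(2x)\le\Lambda H_i(x)$. At every load below capacity, we construct in polynomial time a policy whose average cost is within a factor $C(\kappa,\Lambda)$ of the optimum. The factor is independent of $K$, $B$, the spare capacity and the relative costs of the users. The proof identifies, up to a constant factor, all achievable vectors of mean queue lengths. We also show that for each $B\ge2$, no policy based on monotone per-user indices has a bounded ratio, even for quadratic costs. This includes the Whittle index policy.

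## I. Introduction

A mmWave base station (mBS) reaches its users through narrow beams. Each beam occupies a radio frequency chain, and a cell usually has more users than chains. The mBS must therefore choose in each slot which queues to serve.

Nalavade, Tomar and Kasbekar [1] formulated this choice as a restless bandit problem with convex holding costs. They studied its indexability and found in simulations that the Whittle index policy [2] beats several standard schedulers. This leaves open whether that policy, or any efficiently computable policy, is guaranteed to come close to the optimum.

The difficulty is that a user can take only one beam. A scheduler would like to keep the backlog in cheap queues. If it does so too thoroughly, fewer than $B$ queues are nonempty and capacity is lost. Near capacity, packets must therefore be held back in expensive queues as a safety stock. One has to decide how much stock to hold, and where.

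This paper settles the question up to a constant factor, when each user has a service margin of at least $\kappa$ and the costs satisfy a doubling condition with constant $\Lambda$. Arrival rates may be arbitrarily small, cost weights arbitrarily unequal, and the spare capacity $\epsilon>0$ arbitrarily small.

- We describe an explicit polytope $\mathcal M$. Under any policy, the mean queue lengths dominate a point of $\mathcal M$ up to a constant (Theorem 1). Conversely, every point of $\mathcal M$ is attained up to constants, user by user and in all moments (Theorem 2).
- Minimizing the cost over $\mathcal M$ gives a policy within a factor $C(\kappa,\Lambda)$ of the best non-anticipating policy (Theorem 3).
- For $B\ge2$, no monotone index computed from a user's own parameters, $K$ and $B$ has such a guarantee (Theorem 4).

For example, let the costs be linear with weights $q_1\le\dots\le q_K$, let every user have load at least $\kappa$, and let $\epsilon\le1/2$. Then the optimal holding cost is of order
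$$\sum_{i=1}^Kq_i+\frac{Bq_1}{\epsilon}+B\log\frac1\epsilon\sum_{i=2}^B\frac{q_i}{i^2}. \tag{1}$$
The last term is the price of the safety stock, which follows an inverse-square law in the rank of the user. Our constants are very large and have not been optimized.

Section II discusses earlier work, and Section III states the model. Section IV proves the lower bound. Section V defines the policy, Sections VI–VIII analyze it, and Section IX treats its computation. Section X concerns index policies, and Section XI concludes.

## II. Related Work

We begin with restless bandits. Weber and Weiss [3] proved asymptotic optimality of the Whittle policy for many finite-state arms, under a global attractor condition. Ansell *et al.* [4] derived the index for a multiclass queue with convex costs. Kriouile *et al.* [5] studied many-user optimality for multichannel scheduling with linear costs and finite buffers. Guha *et al.* [6] obtained constant-factor approximations for certain restless bandits, and gave a non-preemptive example in which the Whittle policy is arbitrarily poor. These works start from Whittle's relaxation. Here that relaxation lets every user behave as if it had its own beam, so it misses the last two terms of (1).

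We turn to queueing control. The $c\mu$ rule is optimal for one server and linear costs [7]. For convex costs, the generalized $c\mu$ rule and MaxWeight have heavy-traffic optimality properties [8], [9]. Xie *et al.* [10] recently obtained heavy-traffic optimal response times for a class of generalized switches with known job sizes. Such limits fix the system and the costs while the load tends to capacity. They do not give a ratio that is uniform over instances.

Our approach follows the achievable region method of Coffman and Mitrani [11]. Glazebrook and Niño-Mora [12] applied it to multiclass $M/M/m$ queues with linear costs, where several servers may work on one class. That greedy priorities can starve servers, and that logarithmic safety stocks prevent this, is known for fixed networks [13]–[15]. To our knowledge, matching bounds that are uniform in the numbers of users and servers, the load and the cost weights are new.

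We use Kingman's second-moment argument [16], Edmonds' greedy algorithm [17], exponential drift estimates in the style of Hajek [18], and Srinivasan's dependent rounding [19].

## III. System Model And Problem Formulation

There are $K$ users and $B$ beams, with $1\le B<K$. The queues start empty and evolve as
$$X^i_{n+1}=(X^i_n-S^i_nU^i_n)^++A^i_n,\qquad U_n^i\in\{0,1\},\qquad\sum_iU^i_n\le B.$$
The arrivals $A^i_n$ and channel states $S^i_n$ are independent Bernoulli variables with means $a_i>0$ and $d_i$. The decisions $U^i_n$ may depend on the past and be randomized. They are taken before $A_n$ and $S_n$ are seen. The mBS knows the parameters.

Let $\rho_i=a_i/d_i$, and assume $\epsilon:=B-\sum_i\rho_i>0$. We write $x(\mathcal S)=\sum_{i\in\mathcal S}x_i$ and extend each $H_i$ to $[0,\infty)$ by linear interpolation. Our assumptions are as follows.

**(A1)** $d_i-a_i\ge\kappa$ for all $i$, where $0<\kappa\le1/2$. Hence $d_i\ge\kappa$ and $a_i\le\rho_i\le1-\kappa$.

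**(A2)** $H_i$ is convex, $H_i(0)=0<H_i(1)$, and $H_i(2x)\le\Lambda H_i(x)$ for all $x\ge0$.

The costs $q_ix^p$ with $p\ge1$ satisfy (A2), with $\Lambda$ depending only on $p$. The cost of a policy is
$$J=\limsup_{T\to\infty}\frac1T\sum_{n<T}\sum_iEH_i(X^i_n),$$
and $J^*$ is its infimum over all policies. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\kappa$.

**Remark 1.** In [1], beams may idle only when fewer than $B$ queues are nonempty, and a beam to user $i$ costs $P_i$. Neither feature affects our guarantees.

Indeed, any policy can be run on a virtual copy of the queues. Serve the selected users whose real queues are nonempty, simulate the channels of the other selected users, and give leftover beams to other nonempty real queues. By induction, the real queues never exceed the virtual ones.

Next, if $J<\infty$, then $EX_T^i=o(T)$, since these means have bounded increments and bounded time averages. Flow balance shows that the average beam cost is at least $\sum_iP_i\rho_i$. Equality holds if empty queues are never served. So a ratio for $J$ gives the same ratio for the total cost.

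We now define $\mathcal M$. Let
$$\beta=10^{-7}\kappa,\qquad r_j=\beta2^{-j},\qquad p_j=\beta3^{-2^j},\qquad\tau_j=B/r_j^2.$$
If $\epsilon>\beta/4$, put $\mathcal M=\{\rho\}$. Otherwise, let $I$ and $L$ be the largest integers with $r_I\ge\epsilon$ and $p_L\ge\epsilon$. Then $0\le L\le I$. Let $\mathcal K$ consist of $B$ and the powers $1,2,4,\dots$ below $B$. Put
$$\omega_k=\sqrt k+k^2/B,\qquad\mathcal A=\{(k,j):k\in\mathcal K,\ k\ge2,\ 0\le j\le L,\ 2^j\ge\omega_k\}.$$
Note that $\sum_{k\in\mathcal K}\omega_k/k\le C$. Also, $k\le4^j$ and $2^jB/k^2\ge1$ for $(k,j)\in\mathcal A$.

A *design* consists of nonnegative numbers $y_{ji}$, $0\le j\le I$, and $v_{kji}$, $(k,j)\in\mathcal A$, such that
$$\sum_iy_{ji}=r_j,\qquad\sum_jy_{ji}\le\frac{\rho_i}2,\qquad\sum_iv_{kji}=k,\qquad v_{kji}\le\min\Big(1,\frac{\rho_i}{p_j}\Big). \tag{2}$$
Designs exist, because $\sum_jr_j\le2\beta\le(B-\epsilon)/2$ and the caps on $v_{kji}$ sum to at least $(B-\epsilon)/(1-\kappa)\ge B$. Let $\mathcal M$ be the set of vectors
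$$m_i=\rho_i+\sum_j\tau_jy_{ji}+\sum_{(k,j)\in\mathcal A}\frac{2^jB}{k^2}v_{kji} \tag{3}$$
arising from designs. Finally, let
$$\Phi=\min_{m\in\mathcal M}\sum_iH_i(m_i).$$

In the policy, $y_{ji}$ will be the load of user $i$ that may wait for about $\tau_j$ slots. The vector $(v_{kji})_i$ will locate a reserve that can feed $k$ beams at once.

## IV. Lower Bounds on Queue Lengths

Fix a policy for which every $\bar x_i:=\limsup_T\frac1T\sum_{n<T}EX^i_n$ is finite. We may set $U^i_n=0$ whenever $X^i_n=0$. The time averages of the laws of $(X_n,U_n)$ are tight. Let $(X,U)$ have one of their limit laws, which we call a *stationary version* of the policy.

The next state $X'$ then has the same law as $X$. Fatou's lemma and flow balance give
$$EX^i\le\bar x_i,\qquad\sum_iEH_i(X^i)\le J,\qquad\rho_i=EU^i\le EX^i.$$
Fix a set $\mathcal S$ of users. In this section, let $W=\sum_{i\in\mathcal S}X^i/d_i$ and $h=B-U(\mathcal S)\ge0$, and let $\Delta W$ be the one-step change of $W$.

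**Lemma 1.** *If $\epsilon':=\epsilon+\rho(\mathcal S^c)\le1/2$, then $EW\ge\kappa B/(4\epsilon')$.*

*Proof.* Given $(X,U)$, the increment $\Delta W$ has mean $h-\epsilon'$. Its variance is at least $\sum_{\mathcal S}a_i(1-a_i)/d_i^2\ge\kappa B/2$. The increment of $W^2$ is integrable, so by stationarity its mean is zero. Hence $0\ge-2\epsilon'EW+\kappa B/2$. ∎

**Lemma 2.** *Let $\epsilon\le\beta/4$ and $F_j=\sum_{i\notin\mathcal S}\min(1,\rho_i/p_j)$. Then*
$$\sum_{(k,j)\in\mathcal A}\frac{2^jB}{k^2}(k-F_j)^+\le C\,EW.$$

*Proof.* Let $\mathcal J$ be the set of $j$ that contribute a nonzero term. For these $j$ we have $F_j<\min(B,4^j)$. Put
$$b_j=\lfloor F_j\rfloor+\tfrac12,\qquad\lambda_j=\frac{10b_j}{\kappa(B-b_j)}.$$
Both are nondecreasing in $j$. Since $(k-F_j)^+/k\le(B-F_j)/B$,
$$\sum_k\frac B{k^2}(k-F_j)^+\le\frac{3(B-F_j)}{\max(F_j,1)}\le\frac C{\lambda_j}.$$
It therefore suffices to show that $EW\ge w^*/2$, where $w^*=\sum_{j\in\mathcal J}2^j/(4\lambda_j)$.

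At most $\lfloor F_j\rfloor$ users outside $\mathcal S$ have $\rho_i\ge p_j$. The others outside $\mathcal S$ have total load at most $p_jF_j$. The mean number of idle beams is $\epsilon\le p_j$. Thus
$$E(h-b_j)^+\le\epsilon+p_jF_j\le2\cdot4^jp_j.$$
Treating $b_j\le B/2$ and $b_j>B/2$ separately, we also get $\lambda_jB\le40b_j^2/\kappa\le40\cdot16^j/\kappa$.

Now multiply the arrival probabilities in $\mathcal S$ by $1-\vartheta$ for one slot, where $\vartheta=2b_j/(B+b_j)$. The conditional mean of $\Delta W$ becomes at most $h-\vartheta B$. The relative entropy of this change is at most $\sum_i\vartheta^2a_i/(1-a_i)\le\vartheta^2B/\kappa$. By Jensen's inequality under the changed law,
$$\log E[e^{-\lambda_j\Delta W}\mid X,U]\ge\lambda_j(\vartheta B-h)-\frac{\vartheta^2B}\kappa\ge\frac{b_j^2}B-\lambda_j(h-b_j)^+. \tag{4}$$
The last step uses $\lambda_j(\vartheta B-b_j)\ge5b_j^2/(\kappa B)$ and $\vartheta^2B\le4b_j^2/B$.

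Cut $[0,w^*)$ into segments of lengths $2^j/(4\lambda_j)$, in decreasing order of $j\in\mathcal J$. Let $\psi$ be continuous, have slope $-\lambda_j$ on segment $j$, and vanish beyond $w^*$. Then $\psi$ is convex, and $0\le\psi\le2^{j-1}$ on segment $j$.

If $W$ lies in segment $j$, then $\psi(W+\Delta W)\ge\psi(W)-\lambda_j\Delta W$. If $W\ge w^*$, then $\psi$ cannot decrease. Applying stationarity to $e^{\psi(W)}$, together with (4) and $e^x\ge1+x$, gives
$$\frac{P(W<w^*)}{4B}\le\sum_{j\in\mathcal J}e^{2^{j-1}}\lambda_jE(h-b_j)^+\le\frac{80\beta}{\kappa B}\sum_{j\ge0}64^je^{-2^{j-1}}\le\frac1{8B}.$$
Here the last series is below $12000$. So $P(W\ge w^*)\ge1/2$. ∎

**Theorem 1.** *Assume (A1) and $\epsilon>0$. For every policy with finite $\bar x$, and every stationary version of it, some $m\in\mathcal M$ satisfies $m_i\le C\,EX^i\le C\bar x_i$ for all $i$.*

*Proof.* The case $\epsilon>\beta/4$ is immediate. Otherwise, $\mathcal M+\mathbb R_+^K$ is closed and convex. By separation, it suffices to find, for each weight vector $\alpha\ge0$, some $m\in\mathcal M$ with $\alpha\cdot m\le C\alpha\cdot EX$.

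Number the users so that $\alpha_1\le\dots\le\alpha_K$. For each $(k,j)$, fill the $v_{kji}$ up to their caps in this order. Lay intervals of lengths $\rho_1/2,\rho_2/2,\dots$ end to end, starting at $0$. From the left, cut off pieces of lengths $r_I,r_{I-1},\dots,r_0$. Let $y_{ji}$ be the overlap of piece $j$ with interval $i$.

Consider $\mathcal S=\{i,\dots,K\}$. Piece $j$ lies in $[0,2r_j]$, so it overlaps $\mathcal S$ only if $\epsilon'=\epsilon+\rho(\mathcal S^c)\le5r_j$. If any piece does, the second term of (3) contributes at most $10B/\epsilon'$ to $m(\mathcal S)$, and Lemma 1 applies. The third term contributes exactly the sum in Lemma 2.

Hence $m(\mathcal S)\le C\,EX(\mathcal S)$. The vector $\alpha$ is a nonnegative combination of indicators of such sets, and the claim follows. ∎

## V. Proposed Scheduling Policy

Assume $\epsilon\le\beta/4$ and fix a design. Put
$$\eta=\frac\kappa{10},\quad\theta=\frac{\kappa\eta}{10},\quad c_1=\frac{\theta\eta}4,\quad M=\frac1{2c_1},\quad\sigma=\frac\beta{3M},\quad\gamma=\frac{c_1\eta}{16}.$$
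Two integers $Q,R\ge3$, depending only on $\kappa$, will be fixed in Lemma 6.

Most packets go to a *foreground*, which is kept large enough to occupy the beams. A thin stream waits in a *background*. *Reserves* supply work when the foreground runs low.

### A. Packet Types

For each $(k,j)\in\mathcal A$, choose $k$ disjoint sets of users, called *bundles*, each with total weight $\sum_iv_{kji}$ in $[1/2,1]$. To find them, start from singletons and repeatedly merge two sets of weight below $1/2$. At most one such set remains. The other sets have total weight above $k-1/2$, so there are at least $k$ of them.

Let $\mu_j=\kappa p_j^2$. Each packet of user $i$ independently receives one of the following types:

- type $j$, with probability $y_{ji}/\rho_i$;
- type $(k,j)$, with probability $\mu_jv_{kji}/a_i\le p_j$, provided that $i$ lies in a bundle of $(k,j)$;
- foreground, with the remaining probability.

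The first two kinds have total probability at most $1/2+\sum_j4^jp_j<1$. Packets of types $j$ and $(k,j)$ are said to have *class* $j$. Type $j$ carries load $r_j$, and the types $(k,j)$ together carry at most $\sum_j16^jp_j^2\le\beta$. So the foreground load $\rho^0$ satisfies
$$B-4\beta\le\rho^0\le B-\beta.$$

### B. Reserves and Background

Put
$$N_{kj}=Q\lceil2^jB/k^2\rceil,\qquad T_j=\lceil Q/(\kappa\beta^2)\rceil\,B\,400^{2^j}.$$
Divide time into *$j$-epochs* of length $T_j$. These partitions are nested.

In each $j$-epoch, the first $N_{kj}$ packets of type $(k,j)$ from each bundle are *detained* until the end of the next $j$-epoch. Simultaneous arrivals are ordered by user number. If all $k$ bundles meet this quota, the packets are arranged in $N_{kj}$ *rows* of width $k$, each with one packet from every bundle. These rows form *layer* $j$ during the next epoch. Each row can be used once.

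Undelivered packets join the background when their detention ends. All other non-foreground packets join it on arrival. At any time, the number of detained packets of classes at most $j$ is at most $C2^jB$.

### C. Alert Level

From now on, $w_i$ is the number of foreground packets of user $i$ divided by $d_i$, and $W=\sum_iw_i$. Let $\bar W_0=0$ and $\bar W_{n+1}=\max(W_{n+1},\bar W_n-\eta B)$. Define
$$D=\bar W-W,\qquad\ell=1+(1-2\eta)\bar W/B,\qquad f_i=e^{\theta(w_i-\ell)^+}-1,$$
$$g(f)=\int_0^\infty e^{-t}\prod_i\Big(1+\frac{\sigma tf_i}{4B}\Big)dt,\qquad G=g(f)+\sigma e^{\theta D},\qquad Z=W-M\log G.$$
Thus $Z$ is the foreground workload, less a penalty for being concentrated in too few queues.

For $k\in\mathcal K\setminus\{1\}$, let $k^-\ge k/2$ be its predecessor in $\mathcal K$. Define thresholds by
$$z_B=\frac{3MB}\sigma,\qquad z_{k^-}=z_k+\frac{2R\omega_kB}{c_1k}.$$
Then $z_1\le CB$. The *alert level* $k_n$ is the largest $k\in\mathcal K$ with $Z_n\le z_k$. It is $0$ if there is none.

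### D. Beam Assignment

In slot $n$, the mBS does the following.

1. It sets $u_i=\min(1-\eta,\xi w_i)$, choosing $\xi$ so that $\sum_iu_i=B-\eta k_n$. If no such $\xi$ exists, it sets $u_i=(1-\eta)1\{w_i>0\}$.
2. If $k_n\ge2$, it requests a row of width $k_n$, which comes from the lowest layer that has an unused one. If $k_n=1$, the row is one background packet of the lowest class present. There may be no row.
3. It sets $\hat u_i=0$ for users outside the row. If $k_n<B$, it sets $\hat u_i=\eta$ on the row. If $k_n=B$ and there is a row, it chooses $\hat u_i\in[0,1-u_i]$ on the row so that $\sum_i(u_i+\hat u_i)=B$. This is possible because the row contains $B$ distinct users.
4. It selects at most $B$ users by dependent rounding, with marginals $u_i+\hat u_i$. With probability $u_i/(u_i+\hat u_i)$, a selected user is sent a uniformly chosen foreground packet. Otherwise it is sent its row packet.

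We use the following result of [19]. Given marginals in $[0,1]$ with integer sum, one can sample in polynomial time binary variables $\chi_i$ with these marginals and exactly that sum. Moreover, for every $\mathcal S$,
$$E\prod_{\mathcal S}\chi_i\le\prod_{\mathcal S}E\chi_i,\qquad E\prod_{\mathcal S}(1-\chi_i)\le\prod_{\mathcal S}E(1-\chi_i).$$
A dummy coordinate handles a non-integer sum.

## VI. Structural Properties of the Foreground

Let $E_n$ denote expectation given everything before step 4 of slot $n$. A prime denotes the value in the next slot.

Several bounds are stated for *late* slots, meaning those after an instance-dependent time $n_0$. Their proofs also give the same bounds for all slots, with an instance-dependent leading constant.

Let $\phi_i$ be nonnegative functions that are all nondecreasing or all nonincreasing. Conditioning on the selected users and expanding the product, the rounding inequalities give
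$$E_n\prod_i\phi_i(w_i')\le\prod_iE_n\phi_i(w_i'). \tag{5}$$
Since $e^x\le1+x+x^2$ for $|x|\le1$, it follows that
$$E_ne^{\lambda(W'-W)}\le\exp\Big(\lambda\Big(\rho^0-\sum_iu_i\Big)+\frac{2\lambda^2B}\kappa\Big),\qquad|\lambda|\le\kappa. \tag{6}$$
Step 1 also gives, whenever $w_i>0$,
$$u_i\ge(1-\eta)\min(1,Bw_i/W). \tag{7}$$

**Lemma 3.** *In every slot, $B-k_n\le\sum_iu_i\le B-\eta k_n$, with equality on the right if $k_n<B$. Moreover,*
$$E_nf_i'\le(1-c_1)f_i+2,\qquad E_nG'\le1+3\sigma+(1-c_1/2)(G-1). \tag{8}$$
*In particular, $Ef_i\le C$ and $EG\le C$ in late slots.*

*Proof.* Suppose that no $\xi$ exists in step 1. Then fewer than $B/(1-\eta)$ of the $w_i$ are positive, so $(1-\eta)W\le B\ell+\sum_i(w_i-\ell)^+$. Hence
$$\eta W\le B+D+\sum_i(w_i-\ell)^+.$$
Restricting the integral defining $g$ to $t\ge4B/\sigma$ gives $\theta\sum_i(w_i-\ell)^+\le\log G+4B/\sigma$. Also, $\theta D\le\log G+B/\sigma$. Thus $\eta\theta W\le2\log G+6B/\sigma$. This says that $Z\le z_B$, so $k_n=B$. The first assertion follows.

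Next, $\ell'\ge\ell-\eta$, so $f_i'\le\hat f_i:=e^{\theta(w_i'-\ell+\eta)^+}-1$. If $w_i>\ell-1$, then $u_i\ge1-3\eta$ by (7), and
$$E_ne^{\theta(w_i'-w_i+\eta)}\le\exp\big(\theta(\rho_i-u_i+\eta)+2\theta^2/\kappa\big)\le1-c_1.$$
There are at most $2B$ such users. For any other user, $\hat f_i\le1$, and $\hat f_i=0$ unless a packet arrives. Therefore
$$E_n\hat f_i\le(1-c_1)f_i+\nu_i,\qquad\nu_i=1\{w_i>\ell-1\}+a_i,\qquad\sum_i\nu_i\le4B.$$
By (5),
$$E_ng(f')\le\int_0^\infty e^{-(1-\sigma)t}\prod_i\Big(1+\frac{(1-c_1)\sigma tf_i}{4B}\Big)dt=\frac1{1-\sigma}\,g\Big(\frac{1-c_1}{1-\sigma}f\Big).$$
The polynomial $g$ has nonnegative coefficients and constant term $1$, and $\sigma\le c_1/4$. So the last expression is at most $1+2\sigma+(1-c_1/2)(g(f)-1)$.

Finally, $D'=(D-\eta B-(W'-W))^+$. By (6),
$$E_ne^{\theta D'}\le1+\exp\big(\theta D-\theta\eta B+4\beta\theta+2\theta^2B/\kappa\big)\le1+(1-c_1)e^{\theta D}.$$
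Combining these bounds proves (8). ∎

For $k\in\mathcal K\setminus\{1\}$, put $s_k=\gamma k^2/B$ and $\delta_k=4e^{-R\omega_k/2}\le1$. Let $\Xi_k(\mathcal L)$ count the slots of $\mathcal L$ with alert level $k$.

**Lemma 4.** *In late slots, $P(k_n=k)\le C\delta_k$. If $\mathcal L$ is a deterministic union of $b$ intervals of late slots, then*
$$Ee^{s_k\Xi_k(\mathcal L)}\le C\,2^be^{2s_k\delta_k|\mathcal L|}.$$

*Proof.* Let $\lambda=c_1k/B$, so that $2\lambda M\le1$. By (8), $E_nG'\le(1+3\sigma)G$. The Cauchy–Schwarz inequality, Jensen's inequality and (6) give
$$E_ne^{-\lambda(Z'-Z)}\le\exp\big(\lambda(5\beta-\eta k_n)+4\lambda^2B/\kappa\big).$$
We have $5\beta\le\eta k/4$ and $4\lambda B/\kappa\le\eta k/8$. So the right side is always at most $e^{6s_k}$, and it is at most $e^{-2s_k}$ when $k_n\ge k^-$.

Put $Y=\exp\big(\lambda((z_k+z_{k^-})/2-Z)\big)$. If $k_n<k^-$, then $Y\le e^{-R\omega_k}$. Since $e^{6s}-e^{-2s}\le4e^{6s}(1-e^{-2s})$, in all cases
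$$E_nY'\le e^{-2s_k}Y+\delta_k(1-e^{-2s_k}). \tag{9}$$
Thus $EY\le2\delta_k$ in late slots. If $k_n=k$, then $Y\ge e^{R\omega_k}\ge e^{s_k}$, which proves the first claim.

When $k_n=k$ we also have $e^{s_k}E_n(1+Y')\le e^{s_k}+e^{-s_k}Y\le1+Y$. Together with (9), this gives
$$E_n\big[e^{s_k1\{k_n=k\}}(1+Y')\big]\le e^{2s_k\delta_k}(1+Y).$$
Apply this inequality in the slots of $\mathcal L$. Across a gap of any length $t$, (9) gives $E_n(1+Y_{n+t})\le2(1+Y_n)$. Multiplying these bounds proves the second claim. ∎

**Lemma 5.** *Let $\lambda=c_1\beta/B$. In late slots, $Ee^{\lambda W}\le C$. For an interval $\mathcal I$ of late slots,*
$$P\Big(\max_{\mathcal I}W\ge x\Big)\le C(1+|\mathcal I|/B)e^{-\lambda x}.$$

*Proof.* By (6) and Lemma 3, $E_ne^{\lambda W'}\le e^{\lambda(W-\beta/2+k_n)}$. If $k_n\ge1$, then $W\le z_1+M\log G$, so $e^{\lambda W}\le C\sqrt G$. Hence
$$E_ne^{\lambda W'}\le(1-c/B)e^{\lambda W}+Ck_n\sqrt G/B.$$
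In late slots, Lemma 4 gives $Ek_n^2\le C$, so the last term has mean at most $C/B$. Iteration proves the first bound. Stopping at the first slot of $\mathcal I$ with $W\ge x$ proves the second. ∎

## VII. Behavior of the Reserves and the Background

Fix $0\le j\le I$ and an interval $\mathcal I$. Let $O_k$ count the requests of width $k\ge2$ in $\mathcal I$ that no layer $j'\le j$ meets. Put $\Omega_j(\mathcal I)=\sum_kkO_k$.

**Lemma 6.** *The constants $Q$ and $R$ can be chosen so that, for every $j$ and every interval $\mathcal I$ of late slots,*
$$E\exp\Big(\frac{\gamma\,\Omega_j(\mathcal I)}{4B}\Big)\le C\exp\Big(\frac{\gamma r_j|\mathcal I|}{200B}\Big).$$

*Proof.* Put $j^*=\min(j,L)$ and $\varpi_l=4\exp(-\gamma Q2^{l-1})$. Since $p_{L+1}<\epsilon\le r_j$, we have $2^{j^*}\ge\max(1,j/4)$. We can therefore choose $Q$, depending only on $\kappa$, so that for all $j$ and $l$,
$$2\varpi_{j^*}\le\gamma r_j/200,\qquad(1+2\varpi_l)^{T_{l+1}/T_l}\le2. \tag{10}$$
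Here $T_{l+1}/T_l=400^{2^l}$ does not depend on $Q$.

Let $j_k$ be the least integer with $2^{j_k}\ge\omega_k$. We have $k\le\omega_k^2$ and $2^{j_k}<2\omega_k$. So we can next choose $R$, depending only on $\kappa$, such that for all $k$,
$$2s_k\delta_kT_{j_k}\le\log2,\qquad s_k\delta_kB\le e^{-\gamma Q\omega_k}. \tag{11}$$
It suffices to prove that, for each $k$,
$$Ee^{s_kO_k/2}\le C\exp(2\varpi_{j^*}|\mathcal I|/B). \tag{12}$$
The lemma then follows from Hölder's inequality with exponents $2k$, whose reciprocals sum to at most $1$.

If $j_k>j^*$, then $O_k=\Xi_k(\mathcal I)$ and $\omega_k>2^{j^*}$. In this case (12) follows from Lemma 4 and (11).

Now let $j_k\le j^*$. Form a forest whose roots are the $j^*$-epochs that meet $\mathcal I$. The children of an $l$-epoch are the $(l-1)$-epochs inside it, down to the leaves at level $j_k$.

For an $l$-epoch $\mathcal E$, let $\chi_{\mathcal E}$ indicate that its rows of width $k$ were formed. These indicators are independent within a level. In each slot, a bundle receives a packet of type $(k,l)$ with probability at least $\mu_l/4$. Also, $\mu_lT_l\ge32QB4^l\ge8N_{kl}$. For every epoch but the first, the Chernoff bound gives
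$$P(\chi_{\mathcal E}=0)\le ke^{-\mu_lT_l/32}\le e^{-2\gamma Q4^l}. \tag{13}$$

Let $O(\mathcal E)$ count the requests of width $k$ in the $l$-epoch $\mathcal E$ that no layer up to $l$ meets. Then
$$O(\mathcal E)=\Big(\sum_{\mathcal E'\text{ child of }\mathcal E}O(\mathcal E')-N_{kl}\chi_{\mathcal E}\Big)^+,$$
where at a leaf the sum is replaced by $\Xi_k(\mathcal E)$.

Unroll this recursion over the nodes at which $O$ is positive along the entire path from the root. Since $s_kN_{kl}\ge\gamma Q2^l$, we obtain
$$s_kO_k\le\max_{\mathcal T}\Big[s_k\Xi_k(\mathcal L_{\mathcal T})-\sum_{\mathcal E\in\mathcal T}\gamma Q2^{l(\mathcal E)}\chi_{\mathcal E}\Big].$$
Here $\mathcal T$ ranges over the sets of nodes that are closed under taking parents, and $l(\mathcal E)$ is the level of $\mathcal E$. The set $\mathcal L_{\mathcal T}$ is the union of the $j_k$-epochs in $\mathcal T$.

Fix $\mathcal T$. Lemma 4 and (11) give $Ee^{s_k\Xi_k(\mathcal L_{\mathcal T})}\le C4^{|\mathcal T|}$. Hölder's inequality with exponent $2^{l+1}$ for level $l$, followed by (13), gives
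$$E\exp\Big(-\sum_{\mathcal E\in\mathcal T}\gamma Q2^{l(\mathcal E)}\chi_{\mathcal E}\Big)\le\prod_{\mathcal E\in\mathcal T}2\exp\big(-\gamma Q2^{l(\mathcal E)}\big).$$
Bound the exponential of the maximum by the sum of the exponentials. By the Cauchy–Schwarz inequality,
$$Ee^{s_kO_k/2}\le C\sum_{\mathcal T}\prod_{\mathcal E\in\mathcal T}\varpi_{l(\mathcal E)}.$$

Let $\Sigma_l$ be the corresponding sum over the nonempty subtrees rooted at one $l$-epoch. Then $\Sigma_{j_k}=\varpi_{j_k}$ and $\Sigma_{l+1}=\varpi_{l+1}(1+\Sigma_l)^{T_{l+1}/T_l}$. By (10) and induction, $\Sigma_l\le2\varpi_l$.

There are at most $|\mathcal I|/B+2$ roots. So the full sum is at most $(1+2\varpi_{j^*})^{|\mathcal I|/B+2}$, which proves (12). ∎

Let $\Theta_j(n)$ be the number of consecutive slots, ending with slot $n$, that begin with a background packet of class at most $j$.

**Lemma 7.** *For all sufficiently large $n$ and all $t\ge0$, we have $P(\Theta_j(n)\ge t)\le Ce^{-ct/\tau_j}$.*

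*Proof.* Let $V$ be the workload of the foreground and of all packets of class at most $j$, detained or not. Each packet of user $i$ counts as $1/d_i$. This workload arrives at rate at most
$$B-\epsilon-\sum_{j<l\le I}r_l\le B-r_j/2.$$
In a slot counted by $\Theta_j(n)$, it is served at conditional mean rate $B$, unless a request of width $k$ is not met by the layers up to $j$. In that case the rate is at least $B-k$.

The analogue of (6) holds for $V$, with the same proof. So its martingale increments have conditional moment generating function at most $e^{2\lambda^2B/\kappa}$ for $|\lambda|\le\kappa$.

Suppose that $t\le\Theta_j(n)<2t$, and let $\mathcal I=[(n-2t)^+,n]$. In slot $n-\Theta_j(n)$ we have $V\le W+C2^jB$. Therefore
$$0\le V_{n+1}\le\max_{\mathcal I}W+C2^jB-r_jt/2+\Omega_j(\mathcal I)+\Psi,$$
where $\Psi$ is the oscillation of the martingale over these slots.

If $t\ge C\tau_j$, then one of $\max_{\mathcal I}W$, $\Omega_j(\mathcal I)$ and $\Psi$ is at least $r_jt/8$. If $\mathcal I$ is late, then Lemma 5, Lemma 6 and the exponential maximal inequality bound the three probabilities by
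$$C(t/B)e^{-cr_jt/B},\qquad Ce^{-cr_jt/B},\qquad Ce^{-cr_j^2t/B}.$$
Since $t/B\le(r_jt/B)^2$, each is at most $Ce^{-ct/\tau_j}$.

If $\mathcal I$ is not late, the leading constant depends on the instance. But then $2t\ge n-n_0$, so for large $n$ that constant is absorbed by halving $c$. Summing over $t,2t,4t,\dots$ completes the proof. ∎

## VIII. Constant-Factor Optimality

A user with very little traffic needs moment bounds proportional to its arrival rate. To obtain them, we condition on its arrivals. We write $C_q$ for constants that depend only on $\kappa$ and $q$.

**Lemma 8.** *Condition on user $i$ receiving packets of specified types in at most $q$ specified slots. The bounds on $Ef_i$ and $EG$ in Lemma 3, and Lemmas 4–7, remain true with leading constants $C_q$. The constants in the exponents and the time after which the bounds hold do not depend on the specified slots and types.*

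*Proof.* By independence, the one-step inequalities are unchanged in all other slots. We check that in a specified slot they hold with the right side multiplied by $C$.

For (6) and its analogue for $V$, this holds because one arrival changes the workload by at most $1/\kappa$. It also holds for $f_i$, because $\hat f_i+1\le C(f_i+1)$. The same inequality gives
$$1+x\hat f_i\le Ce^x\big(1+(1-c_1)xf_i\big),\qquad x\ge0.$$
Taking $x=\sigma t/(4B)$, the integral bound in Lemma 3 holds with an extra factor $C$ and with $1-2\sigma$ in place of $1-\sigma$. Since $2\sigma\le c_1$, we get $E_nG'\le CG$. The other one-step inequalities were derived from these.

Each iteration therefore loses at most a factor $C^q$ in total. In (13), a specified slot removes at most one trial, which costs at most a factor $2$ in one epoch per layer. The choices (10) and (11) are unaffected. ∎

**Theorem 2.** *Assume (A1) and $\epsilon>0$. For each $m\in\mathcal M$ there is a policy such that, for all users $i$ and all integers $q\ge1$,*
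$$\limsup_{n\to\infty}E(X_n^i)^q\le C_q(m_i+m_i^q).$$

*Proof.* First let $\epsilon\le\beta/4$, and use the policy of Section V. Fix $i$ and a large $n$.

For a pair $\alpha=(t,\text{type})$ with $t<n$, let $\zeta_\alpha$ indicate that user $i$ receives a packet of that type in slot $t$. We will find numbers $\pi_\alpha\le1$ that bound the probability that this packet is present in slot $n$. The bounds will hold under every conditioning in Lemma 8 that includes $\zeta_\alpha=1$.

The probability that $q$ packets are all present is at most the geometric mean of their bounds. Expanding the $q$th power gives
$$E(X^i_n)^q\le E\Big(\sum_\alpha\zeta_\alpha\pi_\alpha^{1/q}\Big)^q.$$
Grouped by slot, this is a sum of independent variables in $[0,1]$. Such a sum, with mean $x$, has $q$th moment at most $C_q(x+x^q)$. So it suffices to show that
$$\sum_\alpha\pi_\alpha^{1/q}E\zeta_\alpha\le C_qm_i. \tag{14}$$

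*Foreground packets.* Let $\Gamma=\ell+(w_i-\ell)^+$. Since $\ell\le1+(W+D)/B$, Lemmas 3, 5 and 8 give $Ee^{c\Gamma}\le C_q$ in late slots. By (7), a given packet leaves in a slot with conditional probability $u_i/w_i\ge c/\Gamma$.

Distinguishing whether $\Gamma$ exceeds $\sqrt{n-t}$ between slots $t$ and $n$, we get $\pi_\alpha\le C_qe^{-c\sqrt{n-t}}$. Early slots are absorbed as in Lemma 7. These packets contribute at most $C_q\rho_i$ to (14).

*Type $j$.* A packet that is still present forces $\Theta_j(n)\ge n-t$. So $\pi_\alpha\le C_qe^{-c(n-t)/\tau_j}$. The arrival probability is $d_iy_{ji}$, and the contribution is at most $C_q\tau_jy_{ji}$.

*Type $(k,j)$.* The preceding bound covers the event that the packet is present and was not detained. Suppose that it arrives $t'$ slots into its epoch. It is detained only if fewer than $N_{kj}$ of the earlier slots of the epoch brought such a packet to its bundle. This has probability at most $C_qe^{-\mu_jt'/(8N_{kj})}$. If it was detained and is still present, then also $\Theta_j(n)\ge n-t-2T_j$.

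Since $\tau_j\le T_j$, the geometric mean of these two bounds yields
$$\pi_\alpha\le C_qe^{-c(n-t)/\tau_j}+C_qe^{-c(n-t)/T_j-c\mu_jt'/N_{kj}}.$$
The arrival probability is at most $\mu_jv_{kji}$. So the contribution is at most $C_q(\mu_j\tau_j+N_{kj})v_{kji}$. As $k\le4^j$, this is at most $C_q(2^jB/k^2)v_{kji}$.

Adding the contributions and comparing with (3) proves (14).

Finally, let $\epsilon>\beta/4$. Add simulated users with $d=1$ and $a\le1/2$ until the spare capacity is $\beta/4$. Then $I=2$, $L=0$ and $\mathcal A=\emptyset$. The design $y_{ji}=r_j\rho_i/(B-\beta/4)$ has $m_i\le C\rho_i$, and the first case applies. ∎

**Theorem 3.** *Assume (A1), (A2) and $\epsilon>0$. The policy of Theorem 2, applied to a minimizer in the definition of $\Phi$, has a cost $J$ that satisfies*
$$c\,\Phi\le J^*\le J\le C\,\Phi,$$
*where $c$ and $C$ depend only on $\kappa$ and $\Lambda$.*

*Proof.* A policy of finite cost has finite $\bar x$. By Jensen's inequality, its cost is at least $\sum_iH_i(EX^i)$ in a stationary version. By Theorem 1 and (A2), this is at least $c\Phi$.

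For the upper bound, choose $q$ with $2^q\ge\Lambda$. If $m_i\ge1$, then $H_i(x)\le\Lambda H_i(m_i)(1+(x/m_i)^q)$. If $m_i<1$, then $H_i(m_i)=m_iH_i(1)$, and $H_i(x)\le\Lambda H_i(1)x^q$ for all integers $x\ge0$. In both cases, Theorem 2 gives $\limsup_nEH_i(X_n^i)\le CH_i(m_i)$. ∎

**Corollary 1.** *Assume (A1), $\rho_i\ge\kappa$ for all $i$, and $0<\epsilon\le1/2$. If $H_i(x)=q_ix$ with $0<q_1\le\dots\le q_K$, then $J^*$ equals (1) up to factors depending only on $\kappa$.*

*Proof.* If $\epsilon>\beta/4$, both quantities are of order $\sum_iq_i$, because $B\sum_{i\le B}q_i/i^2\le2\sum_{i\le B}q_i$.

Otherwise, all the caps on $v_{kji}$ in (2) equal $1$. An optimal design puts every $y_j$ on user $1$ and $v_{kj}$ on users $1,\dots,k$. Dropping the condition $2^j\ge\omega_k$ from $\mathcal A$ adds at most $2\sum_k(\omega_k/k)\sum_iq_i\le C\sum_iq_i$ to the cost.

It remains to note that $\sum_{j\le I}B/r_j$ is of order $B/\epsilon$ and $\sum_{j\le L}2^j$ is of order $\log(1/\epsilon)$. Also, $\sum_{k\in\mathcal K,\,k\ge i}k^{-2}$ is of order $i^{-2}$ for $i\le B$. ∎

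## IX. Policy Computation

When $\epsilon\le\beta/4$, a design has $O(K\log(2B)\log(1/\epsilon))$ variables, and every $m_i$ is at most $CB/\epsilon$. Replace $H_i$ by its interpolant at $0,1,2,4,\dots$. This changes it by a factor of at most $\Lambda$. The minimization becomes a linear program of size polynomial in $K$ and $\log(1/\epsilon)$, and its solution suffices for Theorem 3.

While running, the policy needs only packet counts by user, type and detention status. The function $g$ is a linear combination of the elementary symmetric polynomials in the $f_i$, so it can be evaluated in $O(K^2)$ arithmetic operations. Each slot thus takes polynomially many arithmetic operations and evaluations of $\exp$ and $\log$.

## X. Other Scheduling Policies

An *index policy* gives each nonempty user an index in $[-\infty,\infty]$ that is nondecreasing in its queue length. The index may depend on the user's own $(a_i,d_i,H_i,P_i)$, and on $K$ and $B$. Beams go to the nonempty users with the $B$ largest indices, and ties are broken uniformly at random.

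Longest-Queue-First, Max-Weight Scheduling and the generalized $c\mu$ rule have this form. So does any Whittle policy derived from threshold solutions of the single-user problems, including that of [1] after a change of sign.

**Theorem 4.** *Fix $B\ge2$. For every index policy, $J/J^*$ is unbounded over instances with quadratic costs, $d_i=1/2$ and $\epsilon>0$ that satisfy (A1) with $\kappa=1/(10(B+1))$.*

*Proof.* Constants in this proof may depend on $B$. Let $\delta=1/(B+1)$, let $q>0$ be small, and let $N\ge Bq^{-3}$ be large. Take all $P_i=1$ and the following users:

- user $0$, with load $1-\delta/5$ and cost $qx^2$;
- $N$ *light* users, each with load $(B-1)/N$ and cost $x^2$;
- one further user, with load $\delta/5-\epsilon$ and cost $x^2$, where $\epsilon\le\delta/10$.

Put every $y_j$ on user $0$, and set $v_{kji}=k/N$ for the light users. Theorem 3 gives
$$J^*\le C\big(q/\epsilon^2+\log(1/\epsilon)\big), \tag{15}$$
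provided that $N\ge C\log(1/\epsilon)$. This will hold below.

Let $x_0$ be the least queue length at which the index of user $0$ exceeds that of a light user with one packet. Put $x_0=\infty$ if there is none. Since $x_0$ does not depend on $\epsilon$, we may choose $\epsilon$ after seeing it. We may assume $J<\infty$ and work with a stationary version.

*Case 1: $x_0\ge q^{-2/3}$.* Take $\epsilon=\delta/10$, so that $J^*\le C$. Each queue dominates the queue it would have with a beam of its own. So the number of nonempty light users dominates a binomial variable with parameters $N$ and $(B-1)/N$.

For large $N$, this number is at least $B$ with probability above $1/4$. Indeed, $P(\mathrm{Poisson}(b)\le b)$ equals $2/e$ at $b=1$ and decreases in the integer $b$. Its decrement is $\int_b^{b+1}\varphi(x)\,dx-\varphi(b+1)\ge0$, where $\varphi(x)=e^{-x}x^b/b!$.

If at least $B$ light users are nonempty and $X^0<x_0$, then user $0$ is unserved with probability at least $\delta$. Hence
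$$\delta/5=P(U^0=0)\ge\delta\big(1/4-P(X^0\ge x_0)\big).$$
So $P(X^0\ge x_0)\ge1/20$, and $J\ge q^{-1/3}/20$.

*Case 2: $x_0<q^{-2/3}$.* Take $\epsilon=c'q^{2/3}$ for a small constant $c'$. By (15), $J^*\le Cq^{-1/3}$. We show that $J\ge q^{-2/3}$, and may assume $J\le1/q$.

If $X^0>x_0$ and user $0$ is unserved, then $B\ge2$ other users are served with indices at least as large. One of them is a light user with at least two packets. For a light user, flow balance of $(X^i-1)^+$ gives $P(U^i=1,X^i\ge2)\le\rho_iP(X^i\ge1)$. Therefore
$$P(X^0>x_0,\ U^0=0)\le BJ/N.$$
Let $Y=(X^0-x_0)^+$. The increment of $Y^2$ is at most $2Y\Delta X^0+1$. By stationarity and the Cauchy–Schwarz inequality,
$$2\kappa EY\le1+E[Y1\{U^0=0\}]\le1+\sqrt{(J/q)(BJ/N)}\le2.$$
Thus $EX^0\le q^{-2/3}+1/\kappa$. By Lemma 1, the total mean queue length is at least $c/\epsilon$. For small $c'$, the other users hold at least $q^{-2/3}$ packets on average, so $J\ge q^{-2/3}$.

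In both cases $J/J^*\ge cq^{-1/3}$. Letting $q\to0$ completes the proof. ∎

Beam costs add at most $B$ per slot in these instances, so the ratio of total costs is unbounded as well.

## XI. Conclusions And Future Work

Under a fixed per-user service margin, we determined the achievable mean queue lengths in beam scheduling up to a constant factor. For doubling convex costs, this gives a polynomial-time policy with a constant ratio, for all numbers of users and beams and all loads below capacity. With two or more beams, monotone per-user indices cannot achieve this.

It remains open whether the dependence on $\kappa$ can be removed, which would cover users who nearly saturate a beam or have very poor channels. It would also be useful to find a policy with constants small enough for practice.
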